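\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\Hy{\mathcal{H}}
\newcommand\eps{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[An Inequality for Non-Symmetric L\'evy Exponents]
{A Sharp Probabilistic Inequality for\\ Non-Symmetric L\'evy Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\psi:\R^n\to\C$ be the characteristic exponent of a L\'evy process, not
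necessarily symmetric. We show that i.i.d.\ random vectors $X,Y$ always satisfy
\[
   \E\,|\psi(X-Y)| \le \frac4\pi\; \E\,|\psi(X+Y)|,
\]
and that $4/\pi$ is optimal, already for $n=1$. For $|\psi|^p$ the optimal constant is
$\Gamma(1+p)/\Gamma(1+p/2)^2$ if $p_0\le p\le2$, where $p_0=0.372\ldots$, and $2^{p-1}$
if $p\ge2$. For $0<p<p_0$ we find it only up to an error $O(p^3)$. The proof compares
two arbitrary distributions. It also gives a sharp inequality for the moments of order
at least $2p_0$ of the Kor\'anyi distance on the Heisenberg group.
\end{abstract}

\maketitle

\section{Introduction}

Take i.i.d.\ random vectors $X,Y$ in $\R^n$ and the characteristic exponent $\psi$ of
a \emph{symmetric} L\'evy process. Lifshits, Schilling and Tyurin \cite{LST} showed that
\begin{equation}\label{e:LST}
   \E\,\psi(X-Y)\le \E\,\psi(X+Y).
\end{equation}
The case $\psi(\xi)=\|\xi\|_2^\alpha$, $0<\alpha\le2$, goes back to Buja, Logan, Reeds
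and Shepp \cite{BLRS}. Without symmetry $\psi$ is complex-valued, but
$d_\psi(\xi,\eta)=\sqrt{|\psi(\xi-\eta)|}$ still obeys the triangle inequality. So it is
natural to ask whether \eqref{e:LST} survives for $|\psi|$. If it does not, what is the
least $C$ such that
\begin{equation}\label{e:question}
   \E\,|\psi(X-Y)|\le C\,\E\,|\psi(X+Y)|
\end{equation}
holds for all L\'evy exponents and all i.i.d.\ pairs?

The triangle inequality through the point $-Z$, where $Z$ is a third independent copy,
gives $C\le4$. For $p<1$ one can apply \eqref{e:LST} to $\Re(\psi^p)$. This yields the
analogue of \eqref{e:question} for $|\psi|^p$ with the constant $1/\cos(\pi p/2)$,
which explodes as $p\to1$. We shall see that the answer is
\[
   C=4/\pi .
\]
It cannot be reached by comparing $|\psi|$ with a symmetric exponent, since no such
comparison holds with a universal constant.

Sums and differences of i.i.d.\ variables have also been compared through their small
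ball probabilities, see Li and Madiman \cite{LM}. Closer to our approach is the work of
Naor and Oleszkiewicz \cite{NO}. For independent $X,Y$ in a Banach space, with
independent copies $X',Y'$, they bound the sum $\E\|X-X'\|^p+\E\|Y-Y'\|^p$ by a multiple
of $\E\|X-Y\|^p$. We bound the corresponding \emph{product}. Unlike the sum, it behaves
well under M\"obius transformations, and this leads to the exact constant. We have not
found the question \eqref{e:question} in the literature.

The results are stated in Section~\ref{s:main} and proved in Section~\ref{s:hyp} by
means of complex hyperbolic geometry. They cover $|\psi|^p$ for $p\ge p_0=0.372\ldots$,
hence all moments of $d_\psi$ of order at least $3/4$. For smaller $p$ we do not know
the exact constant, and Section~\ref{s:small} gives a bound which is asymptotically
sharp as $p\to0$. Section~\ref{s:heis} deals with the Heisenberg group. The examples
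showing optimality are in Section~\ref{s:counter}.

\section{Main result}\label{s:main}

We call a kernel $K:S\times S\to\C$ \emph{negative definite} if
$K(y,x)=\overline{K(x,y)}$, $K(x,x)\ge0$, and
\[
   \sum_{j,k}c_j\overline{c_k}\,K(x_j,x_k)\le0
\]
for all finite families $x_j\in S$, $c_j\in\C$ with $\sum_j c_j=0$. Note that the sign
of the diagonal is part of our definition. A function $\psi:\R^n\to\C$ is negative
definite if the kernel $\psi(x-y)$ is. The continuous negative definite functions are
the exponents of (possibly killed) L\'evy processes, that is, the functions
\[
   \psi(\xi)=a+i\langle \ell,\xi\rangle+\frac12\langle \Sigma\xi,\xi\rangle
   +\int_{\R^n\setminus\{0\}}\Big(1-e^{i\langle\xi,u\rangle}
   +\frac{i\langle\xi,u\rangle}{1+\|u\|^2}\Big)\,\Pi(du),
\]
with $a\ge0$, $\ell\in\R^n$, a positive semidefinite matrix $\Sigma$ and a L\'evy
measure $\Pi$. We refer to \cite{BCR,BF} for this theory. Throughout, $\|\cdot\|$ is a
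Euclidean norm, scalar products are linear in the first argument, and complex logarithms
and powers are principal values. Expectations may be infinite, and $0\cdot\infty=0$.

Put
\[
   p_0=\frac{\sqrt{33}-5}{2}=0.372\ldots,\qquad
   C_p=\begin{cases}
   \dfrac{\Gamma(1+p)}{\Gamma(1+p/2)^2},& 0<p\le2,\\[2ex]
   2^{p-1},& p\ge2.
   \end{cases}
\]
Thus $C_{1/2}=1.078\ldots$, $C_1=4/\pi$ and $C_2=2$. Since $\Gamma$ is strictly
log-convex, $C_p>1$ for all $p>0$. The beta integral and the duplication formula give
\begin{equation}\label{e:mean}
   C_p=\frac1{2\pi}\int_0^{2\pi}|1-e^{it}|^p\,dt,\qquad 0<p\le2 .
\end{equation}

\begin{theorem}\label{t:main}
Let $\psi:\R^n\to\C$ be continuous and negative definite, and let $p\ge p_0$. Then all
i.i.d.\ random vectors $X,Y$ in $\R^n$ satisfy
\begin{equation}\label{e:main}
   \E\,|\psi(X-Y)|^p\le C_p\,\E\,|\psi(X+Y)|^p .
\end{equation}
For no $p>0$ does \eqref{e:main} hold with a constant smaller than $C_p$, even if $n=1$
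and $\psi$ ranges only over exponents of compound Poisson processes with two positive
jump sizes.
\end{theorem}

Behind \eqref{e:main} is a reverse Cauchy--Schwarz inequality in which $X$ and $Y$ may
have different laws.

\begin{theorem}\label{t:kernel}
Let $K$ be a continuous negative definite kernel on $\R^n$, and let $p\ge p_0$. If
$X,X',Y,Y'$ are independent, $X'$ has the law of $X$ and $Y'$ has the law of $Y$, then
\begin{equation}\label{e:kernel}
   \E\,|K(X,X')|^p\cdot\E\,|K(Y,Y')|^p\le C_p^2\,\big(\E\,|K(X,Y)|^p\big)^2 .
\end{equation}
\end{theorem}

Theorem~\ref{t:kernel} is proved in the next section.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Apply \eqref{e:kernel} to $K(x,y)=\psi(x-y)$ and the pair $X,-Y$. Both factors on the
left equal $\E|\psi(X-Y)|^p$, so \eqref{e:main} follows. The last assertion is proved by
the example \eqref{e:example} in Section~\ref{s:counter}.
\end{proof}

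For real $\psi$, a sum with as many plus as minus signs is compared in \cite{LST} with
the sum having plus signs only. Theorem~\ref{t:kernel} allows any signs on the right.

\begin{corollary}\label{c:signs}
Let $\psi$ and $p\ge p_0$ be as in Theorem~\ref{t:main}, and let $X_1,\dots,X_{2m}$ be
i.i.d. If $\eps_j,\delta_j\in\{-1,1\}$ and $\sum_j\eps_j=0$, then
\[
   \E\,\Big|\psi\Big(\sum_{j=1}^{2m}\eps_jX_j\Big)\Big|^p
   \le C_p\,\E\,\Big|\psi\Big(\sum_{j=1}^{2m}\delta_jX_j\Big)\Big|^p .
\]
The constant is optimal for each fixed choice of signs with $\sum_j\delta_j\ne0$.
\end{corollary}

\begin{proof}
Use \eqref{e:kernel} with $X=\sum_{j\le m}\delta_jX_j$ and $Y=-\sum_{j>m}\delta_jX_j$.
Both $X-X'$ and $Y-Y'$ have the law of $\sum_j\eps_jX_j$. For optimality see
Section~\ref{s:counter}.
\end{proof}

\section{A relation to complex hyperbolic geometry}\label{s:hyp}

For finite measures $\mu,\nu$ write
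\[
   I(\mu,\nu)=\iint|K(x,y)|^p\,\mu(dx)\,\nu(dy).
\]
We want an inequality of the form
\begin{equation}\label{e:goal}
   I(\mu,\mu)\,I(\nu,\nu)\le C^2\,I(\mu,\nu)^2 .
\end{equation}
It does not change if $\mu$ or $\nu$ is multiplied by a positive number. By monotone
convergence it is enough to consider compactly supported measures. Since $K$ is
continuous, weak approximation then reduces the problem to finitely supported ones.
Finally, we may replace $K$ by $K+\eps$ and let $\eps\downarrow0$.

In this section and the next we therefore assume that \emph{$\mu,\nu$ are probability
measures on a finite set $S$, and $K(x,x)>0$ on $S$}. In particular,
\[
   2\Re K(x,y)\ge K(x,x)+K(y,y)>0 .
\]

We first place $S$ in a complex ball. This construction is known, cf.\ \cite{FH} and
Monod's kernels of complex hyperbolic type \cite{Mon}. Fix $x_0\in S$ and put
$\kappa(x)=K(x,x_0)-\frac12K(x_0,x_0)$. The kernel
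$\kappa(x)+\overline{\kappa(y)}-K(x,y)$ is positive semidefinite
\cite[Lemma~3.2.1]{BCR}, so it equals $\langle w_x,w_y\rangle$ for some vectors
$w_x\in\C^{d-1}$. Taking $y=x$ shows that $\Re\kappa>0$. On $\C\times\C^d$ consider the
Hermitian form $[(s,u),(t,w)]=s\overline t-\langle u,w\rangle$ and the vectors
\[
   v_x=\bigg(\frac{1+\kappa(x)}{\sqrt2},\ \Big(\frac{1-\kappa(x)}{\sqrt2},\,w_x\Big)\bigg).
\]
Then $K(x,y)=[v_x,v_y]$.

Any point $\omega$ of the hyperboloid
\[
   \Hy=\{\omega:[\omega,\omega]=1\}
   =\big\{\big(e^{it}\sqrt{1+\|h\|^2},\,h\big):t\in\R,\ h\in\C^d\big\}
\]
can serve as the centre of the ball. The form has signature $(1,d)$, so
$-[\cdot,\cdot]$ is a scalar product on $\omega^\perp=\{u:[u,\omega]=0\}$. We denote it
again by $\langle\cdot,\cdot\rangle$. Because $[v_x,v_x]>0$, we can write
\[
   v_x=f(x)\,(\omega+u_x),\qquad f(x)=[v_x,\omega]\ne0,\quad
   u_x\in\omega^\perp,\quad \|u_x\|<1 .
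\]
Here $f$ and $u_x$ depend on $\omega$, and
\begin{equation}\label{e:ball}
   K(x,y)=f(x)\,\overline{f(y)}\,\big(1-\langle u_x,u_y\rangle\big).
\end{equation}
For $p<1$ we shall need to take logarithms in \eqref{e:ball}.

\begin{lemma}\label{l:log}
For every $\omega\in\Hy$ there are numbers $\lambda_x\in\C$ with $e^{\lambda_x}=f(x)$ and
\begin{equation}\label{e:log}
   \log K(x,y)=\lambda_x+\overline{\lambda_y}+\log\big(1-\langle u_x,u_y\rangle\big),
   \qquad x,y\in S .
\end{equation}
\end{lemma}

\begin{proof}
Whichever logarithms $\lambda_x$ we choose, the two sides differ by an element of
$2\pi i\Z$. For $\omega=(1,0)$ we have $f=(1+\kappa)/\sqrt2$, so $\Re f>0$, and we take
$\lambda_x=\log f(x)$. All four terms in \eqref{e:log} then have imaginary part in
$(-\pi/2,\pi/2)$, so the difference is $0$.

Now join $(1,0)$ to an arbitrary $\omega$ by a path in $\Hy$, and continue the
$\lambda_x$ along it. The number $1-\langle u_x,u_y\rangle$ varies continuously by
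\eqref{e:ball}, and it stays in the right half-plane. Hence the difference is continuous
along the path and remains $0$.
\end{proof}

Next we adapt the centre to $\mu$. This is a weighted form of the centre of mass
normalisation of Hersch \cite{Her}. See also \cite{DE} and, for the complex sphere,
\cite{FL}.

\begin{lemma}\label{l:centre}
For every $p>0$ the minimum
\[
   M(\mu)=\min_{\omega\in\Hy}\ \sum_{x}\big|[v_x,\omega]\big|^p\mu(x)
\]
is attained and positive. Take a minimiser as the centre, and let $U=u_x$, where $x$ is
drawn with probability $|f(x)|^p\mu(x)/M(\mu)$. Then $\E U=0$.
\end{lemma}

\begin{proof}
If $v_x=(s,w)$ and $\omega=(t,h)$, then $|s|>\|w\|$ and $|t|>\|h\|$. Therefore
$|[v_x,\omega]|\ge(|s|-\|w\|)\,|t|$. So the sum is positive and tends to infinity with
$\omega$, and a minimiser $\omega$ exists. For $h\in\omega^\perp$ and $r\in\R$ the vector
$\omega_r=\sqrt{1+r^2\|h\|^2}\,\omega+rh$ lies in $\Hy$, and
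\[
   [v_x,\omega_r]=f(x)\Big(\sqrt{1+r^2\|h\|^2}-r\langle u_x,h\rangle\Big).
\]
The derivative of the sum at $r=0$ equals $-pM(\mu)\Re\langle\E U,h\rangle$. It vanishes
for all $h$, hence $\E U=0$.
\end{proof}

Let $U'$ be an independent copy of $U$, and put $Z=\langle U,U'\rangle$. Then $|Z|<1$,
and
\begin{equation}\label{e:moments}
   I(\mu,\mu)=M(\mu)^2\,\E|1-Z|^p,\qquad
   c_j:=\E Z^j=\big\|\E\,U^{\otimes j}\big\|^2\ge0,\qquad c_1=0 .
\end{equation}
As in linear programming bounds for energies \cite{Yud}, we now look for a majorant of
$|1-\zeta|^p$ whose coefficients have the right sign. The harmonic majorant has this
property.

\begin{lemma}\label{l:major}
Let $0<p\le2$, and define $b_j\ge0$ by
\[
   b_1=\frac{p}{2+p},\qquad b_{j+1}=\frac{2j-p}{2j+2+p}\,b_j .
\]
Then
\begin{equation}\label{e:major}
   |1-\zeta|^p\le C_p\Big(1-2\sum_{j\ge1}b_j\Re\zeta^j\Big),\qquad|\zeta|<1 .
\end{equation}
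If $p_0\le p<1$ and $(1-\zeta)^p=1-\sum_{j\ge1}a_j\zeta^j$, then $a_j\le2b_j$ for all
$j\ge2$.
\end{lemma}

\begin{proof}
The function $|1-\zeta|^p$ is subharmonic in the unit disc and continuous on its
closure. So it is at most the Poisson integral of its boundary values
$h(t)=(2\sin\frac t2)^p$, $0\le t\le2\pi$. This integral is
$h_0+2\sum_{j\ge1}h_j\Re\zeta^j$, where $h_j=\frac1{2\pi}\int_0^{2\pi}h(t)\cos jt\,dt$.
By \eqref{e:mean}, $h_0=C_p$. Multiplying the identity
$2h'(t)\sin\frac t2=p\,h(t)\cos\frac t2$ by $2\cos(j+\frac12)t$ gives
\[
   2h'(t)\big(\sin(j+1)t-\sin jt\big)=p\,h(t)\big(\cos(j+1)t+\cos jt\big).
\]
Integration by parts yields $(2j+2+p)h_{j+1}=(2j-p)h_j$ for $j\ge0$. Thus $h_j=-C_pb_j$
for $j\ge1$, which proves \eqref{e:major}.

For $p<1$ we have $a_1=p$ and $a_{j+1}=\frac{j-p}{j+1}\,a_j>0$. The ratio $b_j/a_j$
increases with $j$, because
\[
   (2j-p)(j+1)-(2j+2+p)(j-p)=p+p^2>0 .
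\]
It remains to note that
\[
   \frac{2b_2}{a_2}-1=\frac{p\,(p^2+5p-2)}{(2+p)(4+p)(1-p)}
\]
and that $p_0$ is the positive root of $p^2+5p-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kernel} for $p\ge1$]
If $p\le2$, then \eqref{e:moments} and \eqref{e:major} give $\E|1-Z|^p\le C_p$. If
$p\ge2$, the same bound follows from $\E Z=0$ and
\[
   |1-Z|^p\le2^{p-2}|1-Z|^2\le2^{p-1}(1-\Re Z).
\]
Hence $I(\mu,\mu)\le C_pM(\mu)^2$. Using the centre adapted to $\nu$, we get
$I(\nu,\nu)\le C_pM(\nu)^2$ in the same way.

Return to the centre adapted to $\mu$. Since $\E U=0$, Jensen's inequality gives
$\E|1-\langle U,u_y\rangle|^p\ge1$ for every $y\in S$. Therefore
\begin{align*}
   I(\mu,\nu)&=M(\mu)\sum_y|f(y)|^p\,\nu(y)\;\E|1-\langle U,u_y\rangle|^p\\
   &\ge M(\mu)\sum_y|f(y)|^p\,\nu(y)\ \ge\ M(\mu)M(\nu).
\end{align*}
Together these three estimates give \eqref{e:goal} with $C=C_p$.
\end{proof}

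For $p<1$ Jensen's inequality is not available. We use instead that the complex power
$K^p$ is again of hyperbolic type, cf.\ \cite[Theorem~1.12]{Mon}. For
$\sigma,\tau:S\to\C$ put
\[
   Q(\sigma,\tau)=\sum_{x,y}\sigma(x)\overline{\tau(y)}\,K(x,y)^p,\qquad
   J(\mu)=\max_{|g|\equiv1}Q(g\mu,g\mu),
\]
where the maximum is over all functions $g:S\to\C$ of modulus one.

\begin{lemma}\label{l:reverse}
If $0<p<1$ and $J(\mu)>0$, then $J(\mu)J(\nu)\le I(\mu,\nu)^2$.
\end{lemma}

\begin{proof}
Take any centre and put $F(x)=e^{p\lambda_x}$. By Lemma~\ref{l:log},
\begin{equation}\label{e:power}
   K(x,y)^p=F(x)\overline{F(y)}\,\Big(1-\sum_{j\ge1}a_j\langle u_x,u_y\rangle^j\Big),
\end{equation}
with the coefficients $a_j>0$ of the binomial series. So the Hermitian form $Q$ is
non-positive on the hyperplane $\sum_x\sigma(x)F(x)=0$, and it cannot be positive
definite on a two-dimensional subspace. Consequently
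$Q(\sigma,\sigma)Q(\tau,\tau)\le|Q(\sigma,\tau)|^2$ whenever $Q(\sigma,\sigma)>0$. Choose
$\sigma=g\mu$ and $\tau=\tilde g\nu$ attaining $J(\mu)$ and $J(\nu)$, and observe that
$|Q(\sigma,\tau)|\le I(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kernel} for $p_0\le p<1$]
Use \eqref{e:power} with the centre adapted to $\mu$, and take $g=|F|/F$. Since
$|F|=|f|^p$, it follows from \eqref{e:moments} and Lemma~\ref{l:major} that
\[
   J(\mu)\ge M(\mu)^2\Big(1-\sum_{j\ge2}a_jc_j\Big)
   \ge M(\mu)^2\Big(1-2\sum_{j\ge2}b_jc_j\Big)\ge\frac{I(\mu,\mu)}{C_p}>0 .
\]
The same bound holds for $\nu$. Lemma~\ref{l:reverse} now gives \eqref{e:goal} with
$C=C_p$.
\end{proof}

\section{Small powers and a relation to tournaments}\label{s:small}

The centring removes the term $j=1$, for which $a_1>2b_1$. If $p<p_0$, then also
$a_2>2b_2$, and the last proof breaks down. A different choice of $g$ still gives the
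correct behaviour as $p\to0$.

\begin{theorem}\label{t:small}
For $0<p<p_0$ the inequalities \eqref{e:main} and \eqref{e:kernel} hold with $C_p$
replaced by
\[
   B_p=\Big(1-\frac{\pi^2p^2}{24\sqrt{\cos\pi p}}\Big)^{-1}.
\]
Hence the optimal constant in \eqref{e:main} lies in $[C_p,B_p]$, and it equals
$1+\frac{\pi^2}{24}p^2+O(p^3)$ as $p\to0$.
\end{theorem}

The expression in brackets is positive, since $p<2/5$ implies $\cos\pi p>1/4$.

Let $\theta=\arg K$. This is an antisymmetric kernel with $|\theta|<\pi/2$. Put
\[
   A(x,y,z)=\theta(x,y)+\theta(y,z)+\theta(z,x),\qquad
   \phi(x,y)=\sum_zA(x,y,z)\,\mu(z).
\]
The function $A$ is Cartan's angular invariant. It changes sign when two arguments are
exchanged, and $|A|\le\pi/2$. Indeed, for the centre $\omega=v_z/\sqrt{K(z,z)}$ we have
$u_z=0$, so $A(x,y,z)=\arg(1-\langle u_x,u_y\rangle)$ by \eqref{e:log}.

The next lemma rests on a classical fact: the scores of a tournament have the largest
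variance when the tournament is transitive \cite{KBS}.

\begin{lemma}\label{l:cut}
Let $V(x,y)=\|q_x-q_y\|$, where $q_x$, $x\in S$, are points of a real Euclidean space.
Then
\[
   \sum_{x,y}V(x,y)\,\phi(x,y)^2\mu(x)\mu(y)\le\frac{\pi^2}{12}\sum_{x,y}V(x,y)\,\mu(x)\mu(y).
\]
\end{lemma}

\begin{proof}
Let $R$ be an antisymmetric kernel with $|R|\le\pi/2$, and let $\rho$ be a probability
measure. For independent points $x_1,x_2,x_3$ with law $\rho$ put $r_1=R(x_1,x_2)$,
$r_2=R(x_2,x_3)$ and $r_3=R(x_3,x_1)$. Then
\begin{equation}\label{e:score}
   \sum_x\Big(\sum_zR(x,z)\rho(z)\Big)^2\rho(x)
   =-\frac13\,\E(r_1r_2+r_2r_3+r_3r_1)\le\frac{\pi^2}{12}.
\end{equation}
The last step holds because $-(r_1r_2+r_2r_3+r_3r_1)$ is affine in each variable and is
at most $\pi^2/4$ at the vertices of $[-\pi/2,\pi/2]^3$.

For a standard Gaussian vector $G$ we have $\|q\|=\sqrt{\pi/2}\;\E|\langle q,G\rangle|$.
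Also $|s-t|=\int_\R|1_{\{s>r\}}-1_{\{t>r\}}|\,dr$. So $V$ is a non-negative combination
of the kernels $|1_T(x)-1_T(y)|$, $T\subset S$, and it suffices to treat one of these.

We may assume that $0<\mu(T)<1$. Let $\rho_1$ and $\rho_2$ be $\mu$ conditioned on $T$
and on $S\setminus T$. We have to show that the mean of $\phi^2$ under
$\rho_1\otimes\rho_2$ is at most $\pi^2/12$. Write
\[
   \phi=\mu(T)\,\phi_1+(1-\mu(T))\,\phi_2,\qquad
   \phi_k(x,y)=\sum_zA(x,y,z)\,\rho_k(z).
\]
For fixed $y$, the kernel $A(x,y,z)$ is antisymmetric in $(x,z)$, so \eqref{e:score}
gives $\sum_x\phi_1(x,y)^2\rho_1(x)\le\pi^2/12$. In the same way
$\sum_y\phi_2(x,y)^2\rho_2(y)\le\pi^2/12$ for fixed $x$. The claim follows from the
convexity of the square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:small}]
Since $2p<1$, the kernel $K^{2p}$ is negative definite \cite[Corollary~3.2.10]{BCR}. So
is its real part, and it remains so when its positive diagonal is replaced by zero. By
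Schoenberg's theorem \cite[Proposition~3.3.2]{BCR}, a real negative definite kernel with
zero diagonal is a squared Euclidean distance. Thus there is a kernel $V$ as in
Lemma~\ref{l:cut} with $V^2=|K|^{2p}\cos2p\theta$ off the diagonal.

We have $V\le|K|^p$ everywhere. Off the diagonal $V\ge|K|^p\sqrt{\cos\pi p}$, and on the
diagonal $\phi=0$. Hence Lemma~\ref{l:cut} gives
\[
   \sum_{x,y}|K(x,y)|^p\,\phi(x,y)^2\mu(x)\mu(y)
   \le\frac{\pi^2}{12\sqrt{\cos\pi p}}\;I(\mu,\mu).
\]
Put $m(x)=\sum_z\theta(x,z)\mu(z)$, so that $\phi(x,y)=\theta(x,y)-m(x)+m(y)$. Taking
$g=e^{-ipm}$ and using $\cos t\ge1-t^2/2$, we find
\[
   J(\mu)\ge\sum_{x,y}|K(x,y)|^p\cos\big(p\,\phi(x,y)\big)\,\mu(x)\mu(y)
   \ge\frac{I(\mu,\mu)}{B_p}>0 .
\]
The same holds for $\nu$, and Lemma~\ref{l:reverse} gives \eqref{e:goal} with $C=B_p$.
This proves the version of \eqref{e:kernel}, and that of \eqref{e:main} follows as
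before.

The lower bound $C_p$ is part of Theorem~\ref{t:main}. Finally,
$\log\Gamma(1+p)=-\gamma p+\frac{\pi^2}{12}p^2+O(p^3)$ with Euler's constant $\gamma$.
So both $C_p$ and $B_p$ are $1+\frac{\pi^2}{24}p^2+O(p^3)$.
\end{proof}

\begin{remark}
We expect \eqref{e:kernel} to hold with the constant $C_p$ for $0<p<p_0$ as well, but we
have no proof of this.
\end{remark}

\section{Relation to the Heisenberg group}\label{s:heis}

Theorem~\ref{t:kernel} does not require translation invariance. On the Heisenberg group
$\C^k\times\R$, $k\ge1$, consider the kernel
\begin{align*}
   K\big((z,t),(z',t')\big)&=\|z-z'\|^2+i\big(t-t'-2\Im\langle z,z'\rangle\big)\\
   &=\big(\|z\|^2+it\big)+\big(\|z'\|^2-it'\big)-2\langle z,z'\rangle .
\end{align*}
The second line shows that $K$ is negative definite. The function $d=|K|^{1/2}$ is the
\emph{Kor\'anyi metric}.

\begin{corollary}\label{c:heis}
Let $\alpha\ge2p_0=0.744\ldots$, and let $X,X',Y,Y'$ be random points of the Heisenberg
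group as in Theorem~\ref{t:kernel}. Then
\begin{equation}\label{e:heis}
   \E\,d(X,X')^\alpha\cdot\E\,d(Y,Y')^\alpha
   \le C_{\alpha/2}^2\,\big(\E\,d(X,Y)^\alpha\big)^2 .
\end{equation}
For each such $\alpha$ and each $k$, equality is attained with both sides finite and
positive.
\end{corollary}

\begin{proof}
The inequality is \eqref{e:kernel} with $p=\alpha/2$. For equality let $X=(0,T)$ lie on
the vertical axis, and let $Y=(e^{i\Theta}z_0,0)$, $\|z_0\|=1$, lie on a horizontal
circle. Then
\[
   |K(X,X')|=|T-T'|,\quad|K(Y,Y')|=2\,|1-e^{i(\Theta-\Theta')}|,\quad
   |K(X,Y)|=\sqrt{1+T^2}.
\]
If $p\le2$, take $\Theta$ uniform on $[0,2\pi]$ and $T$ with density
$c\,(1+t^2)^{-1-p/2}$. We use \eqref{e:mean} and the substitution $t=\tan\frac s2$, under
which
\[
   |t-t'|=\Big|\sin\frac{s-s'}2\Big|\sqrt{(1+t^2)(1+t'^2)} .
\]
The three expectations in \eqref{e:heis} become $(c\pi)^22^{-p}C_p$, $2^pC_p$ and $c\pi$.
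If $p\ge2$, let $T$ and $e^{i\Theta}$ be uniform on $\{-1,1\}$. The three expectations
are then $2^{p-1}$, $2^{2p-1}$ and $2^{p/2}$. In both cases \eqref{e:heis} is an equality.
\end{proof}

\begin{remark}
The metric $d$ satisfies Ptolemy's inequality, see \cite{FS}. For $\alpha\ge1$ this and
Minkowski's inequality give \eqref{e:heis} with the constant $2^\alpha$. At $\alpha=1$
this is $2$, while the optimal value is $C_{1/2}^2=1.163\ldots$. The equivalent metric of
negative type found by Lee and Naor \cite{LN} is, in our notation, $\sqrt2\,\Re K^{1/2}$.
\end{remark}

\section{Counterexamples}\label{s:counter}

We first show that $C_p$ cannot be lowered. For an integer $N\ge2$ let
\begin{equation}\label{e:example}
   \psi(\xi)=1-\tfrac12\,e^{2\pi i\xi/N}-\tfrac12\,e^{2\pi i\xi(1+1/N)},\qquad\xi\in\R .
\end{equation}
This is the exponent of a compound Poisson process with the jump sizes $2\pi/N$ and
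$2\pi+2\pi/N$. It equals $1-e^{2\pi i\xi/N}$ on $\Z$, and it equals $1$ on $\Z+\frac12$.
Let $X,Y$ be independent and uniform on $\frac14+\{0,\dots,N-1\}$. Then $X+Y\in\Z+\frac12$,
while $X-Y$ is an integer which is uniform modulo $N$. Therefore
\[
   \E\,|\psi(X+Y)|^p=1,\qquad
   \E\,|\psi(X-Y)|^p=\frac1N\sum_{k=0}^{N-1}\big|1-e^{2\pi ik/N}\big|^p .
\]
For $N=2$ the last expression is $2^{p-1}$. For $p\le2$ it tends to $C_p$ as
$N\to\infty$, by \eqref{e:mean}. This completes the proof of Theorem~\ref{t:main}. In
particular, \eqref{e:LST} fails in general for every positive power of $|\psi|$.

If the shift $\frac14$ is replaced by $1/(2\sum_j\delta_j)$, the same computation proves
the optimality in Corollary~\ref{c:signs}.

\begin{remark}
For $p\le2$ the constant $C_p$ is attained in $\R^2$. Take
$\psi(\xi)=1-\frac12(e^{i\xi_1}+e^{i\xi_2})$, the exponent of a pair of independent
Poisson processes, and $X=(\Theta,\Theta+\frac\pi2)$ with $\Theta$ uniform on $[0,2\pi]$.
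Then $\psi(X+Y)=1$ and $\psi(X-Y)=1-e^{i(\Theta-\Theta')}$.
\end{remark}

Our last example shows that $|\psi|$ is not comparable, with a universal constant, to a
real negative definite function. Consider the exponent of $n+1$ independent totally
skewed $1$-stable processes,
\[
   \psi(\xi)=\sum_{k=0}^n\Big(|\xi_k|+\frac{2i}\pi\,\xi_k\log|\xi_k|\Big),
   \qquad\xi\in\R^{n+1}.
\]
Its modulus is closely related to Ribe's non-locally convex quasi-norm \cite{Rib}, which
Kalton \cite{Kal} realised by means of random variables. The averaging below follows an
idea from \cite{AMM}.

\begin{proposition}
If $\chi$ is a real continuous negative definite function and $\chi\le|\psi|\le D\chi$ on
$\R^{n+1}$, then $D\ge\frac1\pi\log n$.
\end{proposition}

\begin{proof}
On the hyperplane $L=\{\xi:\sum_k\xi_k=0\}$ we have $\psi(t\xi)=t\psi(\xi)$ for $t>0$. So
the real negative definite functions
\[
   \chi_T(\xi)=\frac1{\log T}\int_1^T\chi(t\xi)\,\frac{dt}{t^2},\qquad\xi\in L,\quad T>1,
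\]
satisfy $\chi_T\le|\psi|\le D\chi_T$. Their square roots are even and subadditive, hence
\[
   \big|\chi_T(\xi)^{1/2}-\chi_T(\eta)^{1/2}\big|\le|\psi(\xi-\eta)|^{1/2}.
\]
By the Arzel\`a--Ascoli theorem, $\chi_T$ converges along some sequence $T\to\infty$ to a
continuous real negative definite function $\chi_\infty$ on $L$ with the same bounds. A
change of variables gives
\[
   |\chi_T(s\xi)-s\chi_T(\xi)|\le\frac{2s\,|\log s|}{\log T}\,|\psi(\xi)|,\qquad s>0 .
\]
Thus $\chi_\infty$ is homogeneous of degree one, that is, it is the exponent of a
symmetric $1$-stable law. Such an exponent has the form
$\int|\langle\xi,u\rangle|\,\Lambda(du)$ with a finite measure $\Lambda$ on the unit
sphere \cite[Section~2.4]{ST}, and so it is subadditive.

Let $e_0,\dots,e_n$ be the standard basis. The vectors $\xi^{(k)}=(e_0-e_k)/n$,
$1\le k\le n$, lie in $L$, and $\psi(\xi^{(k)})=2/n$. Their sum $\xi$ has
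$\psi(\xi)=2+\frac{2i}\pi\log n$. Therefore
\[
   \frac2\pi\log n\le|\psi(\xi)|\le D\chi_\infty(\xi)
   \le D\sum_{k=1}^n\chi_\infty(\xi^{(k)})\le2D . \qedhere
\]
\end{proof}

\end{document}
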